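# Recalibration from One-Bit Threshold Queries: Matching the Best Monotone Map at the Optimal Rate Requires a Non-Monotone One

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc recalibration usually fits a non-decreasing map to a classifier's scores. Plaud et al. (2026) showed that the risk of such a map can be estimated without bias from one threshold comparison per example. We determine, up to logarithmic factors, how well one can recalibrate in this model. The benchmark is the best monotone map, and the calibration function is arbitrary. With $N$ examples, every procedure that returns a monotone map has worst-case excess Brier score and Log-loss $\Omega(N^{-1/3})$. So does every procedure that fixes its thresholds in advance. Yet the minimax rate is $N^{-2/5}$, and we attain it with adaptive thresholds and a non-monotone output. Both gaps close with two queries per example, where the rate is $N^{-1/2}$.

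## 1 Introduction

A recalibration map converts a classifier's score into a better probability. Temperature Scaling and isotonic regression both choose this map to be monotone. When scores are visible, the choice carries no statistical penalty against a monotone benchmark: isotonic regression approaches the Brier score of the best monotone map at the optimal rate $N^{-2/3}$.

Black-box interfaces may hide the scores. Plaud et al. (2026) consider *one-bit threshold access*, where each example reveals only which side of a chosen threshold its score lies on. They implement it for language models through `logit_bias`, and they derive an unbiased objective for any differentiable monotone recalibration family. They give no guarantee for the fitted map. They also ask how a larger query budget should be divided among examples.

We study how close any one-bit procedure can come to the best monotone map. Monotone maps form a convex class and the Brier score is strongly convex, so one might expect it to suffice to minimize a good risk estimate over the class. We show that this loses a polynomial factor, whatever the estimate and however the thresholds are chosen.

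The paper makes three contributions:

- We prove an $\Omega(N^{-1/3})$ lower bound for monotone outputs, and another for non-adaptive thresholds. Each applies to every minimizer of the objective of Plaud et al. (Section 4.1).
- We construct a procedure with excess risk $\widetilde O(N^{-2/5})$, simultaneously for a broad family of proper scoring rules, and show that the exponent is optimal (Section 4.2).
- We show that two queries per example give the rate $N^{-1/2}$, with a monotone and non-adaptive procedure (Section 4.3).

| Access | Monotone output | Arbitrary output |
|---|---|---|
| One query, non-adaptive | $N^{-1/3}$ | $N^{-1/3}$ |
| One query, adaptive | $N^{-1/3}$ | $\mathbf{N^{-2/5}}$ |
| Two queries, adaptive or not | $N^{-1/2}$ | $N^{-1/2}$ |
| Visible scores (known, Brier score) | $N^{-2/3}$ | $N^{-2/3}$ |

*Table 1: Minimax excess risk over the best monotone map, up to logarithmic factors, for scores with bounded density.*

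## 2 Background and Related Work

Let $S\in(0,1)$ be the score, $Y\in\{0,1\}$ the label, and $c_f(s)=\mathbb E[Y\mid S=s]$ the calibration function.

### 2.1 Proper Scoring Rules

Following Schervish (1989), we write a proper scoring rule as a mixture of the elementary losses
$$L_u(s,y)=y(1-u)\mathbf 1\{s<u\}+(1-y)u\mathbf 1\{s\ge u\}.$$
For a weight $w\ge0$, the risk of a map $q:(0,1)\to[0,1]$ is $R_w(q)=\int_0^1w(u)\rho_u(q)\,du$, where
$$\rho_u(q):=\mathbb E L_u(q(S),Y)=(1-u)\mathbb EY+\mathbb E\big[(u-Y)\mathbf 1\{q(S)\ge u\}\big]\in[0,1].\tag{1}$$
The Brier score has $w=2$, and Log-loss has $w(u)=1/u+1/(1-u)$. We call $w$ *regular* if it is the sum of two non-negative functions, one non-increasing and one non-decreasing. Both examples are regular.

### 2.2 Monotone Recalibration

Isotonic recalibration (Zadrozny and Elkan, 2002) minimizes all proper scoring rules at once over monotone maps (Brümmer and du Preez, 2013; Jordan et al., 2019). With visible scores its squared-error rate is $N^{-2/3}$ (Zhang, 2002). By convexity, this rate persists under misspecification (Bartlett et al., 2005; Bellec, 2018). Sun et al. (2023) obtain the same exponent for histogram binning, and Li and Yang (2026) give minimax rates for many related monotone maps. All these works observe the scores.

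Predicting from outside the benchmark class is known to help for non-convex classes (Audibert, 2007). It can also improve the dependence on norm or dimension in linear models (Foster et al., 2018; Vaškevičius and Zhivotovskiy, 2023). Here the class is fixed, bounded and convex, and the observation model alone creates a gap in the exponent.

### 2.3 Learning from Threshold Queries

Threshold observations are known in statistics as current status data (Groeneboom and Jongbloed, 2014). With chosen thresholds, finding an $\varepsilon$-optimal price or estimating a distribution function takes about $\varepsilon^{-3}$ queries (Paes Leme et al., 2023; Okoroafor et al., 2023).

Our bound for monotone outputs adapts the hidden-bump constructions used for pricing since Kleinberg and Leighton (2003). The other lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009). The two-query exponent also appears in density estimation under communication constraints (Acharya et al., 2021). We know of no earlier excess-risk rates for one-bit recalibration.

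## 3 Problem Setup and the Access Model

The pairs $(S_i,Y_i)_{i=1}^N$ are i.i.d., with $N\ge2$. The score has an unknown density bounded by a known $D\ge1$. Nothing is assumed about $c_f$.

A *one-bit procedure* sees all the labels. For $i=1,\dots,N$, it chooses a threshold $T_i$ and observes $\mathbf 1\{S_i\ge T_i\}$. The threshold may depend on the labels, earlier bits and internal randomness. The procedure is *non-adaptive* if the thresholds do not depend on earlier bits.

The procedure returns a map $\widehat q$. With $\mathcal M$ the class of non-decreasing maps, its excess risk is
$$\mathcal E_w(\widehat q):=R_w(\widehat q)-\inf_{q\in\mathcal M}R_w(q).$$

**Quantile coordinates.** Let $F$ be the distribution function of $S$, so that $U=F(S)$ is uniform. Define
$$c(x):=\mathbb E[Y\mid U=x],\qquad C(x):=\int_0^xc=\mathbb P(Y=1,\,U\le x).$$
The function $C$ is $1$-Lipschitz. For uniform scores, $c=c_f$.

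## 4 Theoretical Results

All lower bounds hold for both the Brier score and Log-loss, for all sufficiently large $N$. They use uniform scores, and remain valid if the procedure knows this. We write $K$ for a positive universal constant that may change between statements.

### 4.1 Two Barriers at $N^{-1/3}$

The *total decrease* of $q$ is the supremum of $\sum_i(q(s_i)-q(s_{i+1}))_+$ over finite increasing sequences $(s_i)$. It is zero exactly when $q\in\mathcal M$.

> **Theorem 1 (Monotone Outputs).** Suppose a one-bit procedure always returns a monotone map, or more generally a map of total decrease at most $1/200$. Then $\mathbb E\,\mathcal E_w(\widehat q)\ge N^{-1/3}/K$ for some distribution.

> **Theorem 2 (Non-Adaptive Thresholds).** For every non-adaptive one-bit procedure, with arbitrary output, $\mathbb E\,\mathcal E_w(\widehat q)\ge N^{-1/3}/K$ for some distribution with monotone $c_f$.

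Appendices B.3 and B.4 contain the proofs. The construction of Plaud et al. draws i.i.d. thresholds and returns a monotone map. Both theorems therefore apply to it, for any threshold proposal and any recalibration family.

**Remark.** An informal count explains Theorem 1 and suggests how to get around it. Start from a calibrated classifier and hide $\Delta^{-1/2}$ evenly spread dips in $C$, each of depth and width about $\Delta$. Checking one location costs $\Delta^{-2}$ queries.

A monotone map gains about $\Delta^{3/2}$ from each dip by placing a jump on it. To match the benchmark's total gain $\Delta$, it must find a constant fraction of the dips, which costs $\Delta^{-3}$ queries. A non-monotone map gains order $\Delta$ by fitting the shape of a *single* dip. Finding one costs only $\Delta^{-5/2}$ queries.

### 4.2 The Optimal One-Bit Rate

A general procedure must exploit this effect at every depth and width, without knowing where the benchmark jumps. Put $\Lambda=\log(DN)$.

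A *probe* at $x\in[0,1]$ with *radius* $r$ returns a threshold $t$ and a value $\widehat C(x)$ such that, with high probability,
$$|F(t)-x|\le r,\qquad|\widehat C(x)-C(x)|\le r.\tag{2}$$
Bisection implements a probe with $O(\Lambda^2/r^2)$ fresh examples, each queried once (Lemma 1).

**The One-Bit Taut-String Estimator.** Let $M\ge2$ be a power of two of order $N^{1/5}/\Lambda$. Set $h=M^{-2}=2^{-k}$ and $\kappa=288k^2$. Write $[z]_\lambda$ for $z$ clipped to $[0,\lambda]$.

1. *Coarse fit.* Probe $0,1/M,\dots,1$ with radius $h$. Let $\Gamma$ be the greatest convex minorant of the resulting values, and $\gamma_m$ its slope on $B_m=[(m-1)/M,m/M)$. With $\gamma_0=-\infty$ and $\gamma_{M+1}=+\infty$, put
$$\delta_m=[\gamma_{m+1}]_1-[\gamma_{m-1}]_1.$$
Cut $B_m$ into $\lceil\kappa(1+M\delta_m)\rceil$ equal *cells*.

2. *Random probes.* Independently for each cell and each $j,l\in\{0,\dots,k\}$, cut the cell into $2^j$ equal *pieces*. Select $\min(2^l,2^j)$ of them uniformly without replacement. Probe both endpoints of each selected piece with radius $2^lh$.

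3. *Taut string.* Let $0=x_0<\dots<x_n=1$ be the probed points. At $x_i$, keep the earliest probe of smallest radius, with radius $r_i$ and threshold $t_i$. Let $G$ be the continuous piecewise-linear function with these knots that minimizes $\int(G')^2$ subject to
$$G=\widehat C\ \text{ at }0\text{ and }1,\qquad|G(x_i)-\widehat C(x_i)|\le2r_i.$$
Write $g=G'$.

4. *Output.* Visit the knots in order of increasing radius, starting with $t_0=0$ and $t_n=1$. Clip each threshold to lie between those of its nearest visited neighbors. On $[t_{i-1},t_i)$, let $\widehat q$ be the value of $[g]_1$ on $(x_{i-1},x_i)$.

The taut string is classical (Mammen and van de Geer, 1997; Davies and Kovac, 2001; Dümbgen and Kovac, 2009). Refining after a coarse preview is an idea from active regression (Castro et al., 2005). Trading the number of probes against their accuracy is common in property testing (Berman et al., 2014). What is new is the argument that fitting the features found by the probes pays for all those that are missed.

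> **Theorem 3 (Minimax Rate).**
>
> (a) For every distribution with score density at most $D$, and every regular integrable $w$,
> $$\mathbb E\big[\mathcal E_w(\widehat q)_+\big]\le K\,\|w\|_1\,N^{-2/5}\log^3(DN).$$
> After clipping $\widehat q$ to $[1/N,1-1/N]$, the corresponding bound for Log-loss is $KN^{-2/5}\log^4(DN)$.
>
> (b) For every one-bit procedure, $\mathbb E\,\mathcal E_w(\widehat q)\ge N^{-2/5}/K$ for some distribution with monotone $c_f$.

Part (a) is proved in Appendix B.1 and part (b) in Appendix B.5. The estimator does not depend on $w$. Since (a) controls the positive part of the excess risk, it does not rely on lucky runs offsetting unlucky ones.

**Finite-precision scores.** The logarithmic dependence on $D$ also covers arbitrary distributions on the grid $2^{-b}\mathbb Z\cap(0,1)$. Let $\widetilde S=S+2^{-b}V$, with $V$ an independent uniform variable on $(0,1)$. Its density is at most $2^b$, and a query on $\widetilde S$ is a query on $S$ with a shifted threshold. Every monotone map of $S$ is a monotone map of $\widetilde S$. Averaging the fitted map over $V$ cannot increase the Brier score or Log-loss, by convexity. For these losses, (a) therefore holds with $D=2^b$.

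### 4.3 A Second Query

A *two-query procedure* queries each example twice before moving to the next. The second threshold may depend on the first answer.

> **Proposition 1 (Remaining Rates).** Fix $D$, and consider the Brier score or Log-loss.
>
> 1. A non-adaptive one-bit procedure with monotone output has expected excess risk $\widetilde O(N^{-1/3})$.
> 2. A non-adaptive two-query procedure with monotone output has expected excess risk $\widetilde O(N^{-1/2})$.
> 3. Every two-query procedure has worst-case expected excess risk at least $N^{-1/2}/K$.

The proofs, in Appendices B.5 and B.6, complete Table 1. In particular, querying $N/2$ examples twice is polynomially better in the worst case than querying $N$ examples once.

## 5 Discussion and Conclusion

Up to logarithms, reaching excess risk $\varepsilon$ takes $\varepsilon^{-3}$ one-bit examples with a monotone output and $\varepsilon^{-5/2}$ with an unrestricted one. Two queries per example reduce this to $\varepsilon^{-2}$, and visible scores to $\varepsilon^{-3/2}$ for the Brier score.

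An unbiased objective with a well-chosen threshold proposal therefore cannot reach the optimal one-bit rate. The thresholds must respond to the data, and the fitted map must be allowed to reorder some scores. If the ranking has to be preserved, a second query is the remedy.

## Appendix A: Limitations

The upper and lower bounds differ by logarithmic factors. The constants are large and we report no experiments, so we make no claim about practical sample sizes.

Our benchmark is the whole monotone class. The lower bounds do not rule out faster convergence to the best member of a small family such as Temperature Scaling.

Finally, we count only the queries used to learn the map. Applying the fitted step function to a new hidden score takes $O(\log N)$ queries by binary search.

## Appendix B: Proofs

### B.1 The Taut-String Estimator

#### B.1.1 Probes and Query Budget

**Lemma 1 (Probes).** For $r\in[1/N,1]$, a probe satisfying (2) with probability at least $1-N^{-2}$ uses $O(\Lambda^2/r^2)$ examples.

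*Proof.* Bisect $[0,1]$ for $\lceil\log_2(4D/r)\rceil$ steps. At each step, estimate $F$ at the midpoint within $r/4$. Keep the left half if the estimate is at least $x$, and the right half otherwise.

The current interval $[a,b]$ always satisfies $F(a)\le x+r/4$ and $F(b)\ge x-r/4$. At the end $F(b)-F(a)\le r/4$, so $t=b$ has $|F(t)-x|\le r/2$. For $x\in\{0,1\}$, take $t=x$ instead.

Finally, estimate $\mathbb P(Y=1,S<t)=C(F(t))$ within $r/2$, and use that $C$ is $1$-Lipschitz. By Hoeffding's inequality, $O(\Lambda/r^2)$ examples suffice for each of the $O(\Lambda)$ estimates. ∎

Since $\sum_m\delta_m\le2$, there are at most $4\kappa M$ cells. On every run, the number of examples used is at most a constant times
$$\kappa M(k+1)\sum_{l=0}^k2^l\frac{\Lambda^2}{(2^lh)^2}=O(k^3\Lambda^2M^5)=O(\Lambda^5M^5).$$
Take $M$ to be the largest power of two below $N^{1/5}/(K_0\Lambda)$, with $K_0$ large enough that the total is at most $N$ and $h\ge1/N$. If no such $M\ge2$ exists, the constant map $1/2$ satisfies Theorem 3(a).

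Let $\mathcal G$ be the event that all probes satisfy (2). It has probability at least $1-1/N$.

On $\mathcal G$, the clipping in Step 4 preserves $|F(t_i)-x_i|\le r_i$. Indeed, if $t_i$ is raised to $t_j$, then $x_j<x_i$ and $r_j\le r_i$, so
$$x_i-r_i\le F(t_j)\le x_j+r_j\le x_i+r_i.$$
Lowering is symmetric.

#### B.1.2 Comparison with a Rounded Benchmark

Fix $q\in\mathcal M$ and $\lambda\in(0,1]$. We will prove
$$\mathbb E\Big(\int_0^\lambda[\rho_u(\widehat q)-\rho_u(q)]\,du\Big)_+\le12(k+1)\lambda h.\tag{3}$$
Replacing $q$ by $\min(q,\lambda)$ does not change the left side, so assume $q\le\lambda$. Since $S=F^{-1}(U)$ almost surely, we may view $q$ as a non-decreasing function of $U\in[0,1]$. For any real function $f$ of $U$, we write, as in (1),
$$\rho_u(f)=(1-u)\mathbb EY+\int_{\{f\ge u\}}(u-c).$$

On each cell $I=[a,b)$, define $v=q(b)$ and $\Omega_I=q(b)-q(a)$. Thus $v$ is $q$ rounded upward, and $\sum_I\Omega_I\le\lambda$. Put
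$$d(u)=\int_0^1|g-u|\,\mathbf 1\{g<u\le v\ \text{ or }\ v<u\le g\}\,dx,\qquad W=\int_0^\lambda d(u)\,du.$$
The next lemma shows that this disagreement between $g$ and $v$ counts in favor of the estimator.

**Lemma 2 (Gain from disagreement).** On $\mathcal G$, $\rho_u(\widehat q)-\rho_u(v)\le5h-d(u)$ for all $u\in(0,1)$.

*Proof.* Let $A=\{g\ge u\}$ and $A'=\{v\ge u\}$. Let $\partial A$ index the interior knots where $\mathbf 1_A$ jumps. Passing from $g$ to $\widehat q$ moves each such jump from $x_i$ to $F(t_i)$. Hence
$$\rho_u(\widehat q)-\rho_u(v)\le\sum_{i\in\partial A}r_i-d(u)+\int_0^1(g-c)(\mathbf 1_A-\mathbf 1_{A'}).$$
Integrate the last term by parts. The endpoints $0$ and $1$ contribute at most $2h$. The indicator $\mathbf 1_{A'}$ has at most one jump. It lies at a cell endpoint, which has radius $h$, and so contributes at most $3h$.

Suppose $\mathbf 1_A$ jumps up at $x_i$. The derivative of $\int(G')^2$ with respect to $G(x_i)$ is $2(g(x_i-)-g(x_i+))<0$, so the upper constraint is active. Thus $(G-C)(x_i)\ge r_i$, and the jump contributes $-(G-C)(x_i)\le-r_i$.

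At a downward jump the lower constraint is active, and the contribution is $(G-C)(x_i)\le-r_i$. These terms cancel $\sum_{\partial A}r_i$. ∎

For a cell $I=[a,b)$, let
$$e_I=\max_J\int_J(q(b)-c),$$
where $J$ ranges over all pieces of $I$ with $0\le j\le k$, selected or not. Let $J_I$ attain the maximum, and let $\mathcal H=\{I:e_I\ge12h\}$.

**Lemma 3 (Cost of rounding).**
$$\int_0^\lambda[\rho_u(v)-\rho_u(q)]\,du\le(12k+1)\lambda h+k\sum_{I\in\mathcal H}\Omega_Ie_I.$$

*Proof.* The set $\{q<u\le v\}$ is empty unless $q(a)<u\le q(b)$ for some cell $I=[a,b)$. In that case it is an initial segment of $I$. Such a segment consists of at most $k$ disjoint pieces and a remainder of length at most $h$. Since $u\le q(b)$, we get $\rho_u(v)-\rho_u(q)\le k(e_I)_++h$. The levels $u$ belonging to $I$ have measure $\Omega_I$. Summing over cells gives the claim. ∎

#### B.1.3 The Gain from Random Probes

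**Lemma 4 (Random probes).** There is a random variable $\Xi$ with $\mathbb E\,\Xi_+\le\lambda h$ such that, on $\mathcal G$,
$$\sum_{I\in\mathcal H}\frac{e_I^2}{48|I|}\le W+\Xi.$$

*Proof.* Condition on Step 1, which fixes the cells, $e_I$ and $J_I$. For $I=[a,b)\in\mathcal H$, choose the radius $r=2^lh$ with $e_I/24<r\le e_I/12$. Let $\xi_I$ indicate that $J_I$ is selected at this radius. These indicators are independent, with means
$$p_I=\min\Big(1,\frac{r|J_I|}{h|I|}\Big).$$

Suppose $\xi_I=1$ and $\mathcal G$ holds. Then $|G-C|\le3r$ at both endpoints of $J_I$. So the mean of $g$ on $J_I$ is at most
$$u_0:=\frac{\int_{J_I}c+6r}{|J_I|}\ge0,\qquad\text{and}\qquad q(b)-u_0\ge\frac{e_I}{2|J_I|}.$$
For $u\in(u_0,q(b))$, the piece $J_I$ contributes at least $\int_{J_I}(u-g)_+\ge|J_I|(u-u_0)$ to $d(u)$. It therefore contributes at least $z_I:=e_I^2/(8|J_I|)$ to $W$.

The pieces $J_I$ are disjoint, so the stated inequality holds with
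$$\Xi=\sum_{I\in\mathcal H}\Big(\frac{e_I^2}{48|I|}-\xi_Iz_I\Big).$$
To bound $\Xi$, we claim that
$$\mathbb E\exp\Big(-\frac{\xi_Iz_I}{\lambda h}\Big)\le\exp\Big(-\frac{e_I^2}{48|I|\lambda h}\Big).$$
This is immediate when $p_I=1$. Otherwise, use $1-e^{-y}\ge\frac12\min(y,1)$ to bound the left side by $\exp(-p_I\min(z_I,\lambda h)/(2\lambda h))$. Since $r\ge h$ and $e_I\le\lambda|J_I|$,
$$p_Iz_I\ge\frac{e_I^2}{8|I|},\qquad p_I\lambda h=\frac{r\lambda|J_I|}{|I|}\ge\frac{e_I^2}{24|I|}.$$
This proves the claim. Independence gives $\mathbb E e^{\Xi/(\lambda h)}\le1$, and $y_+\le e^y$ gives $\mathbb E\,\Xi_+\le\lambda h$. ∎

#### B.1.4 The Choice of Cells

Step 1 makes the cells short where the coarse fit rises quickly. The benchmark may rise elsewhere, but then it disagrees with $g$, which increases $W$.

**Lemma 5 (Oscillation on cells).** $\displaystyle\sum_I|I|\Omega_I^2\le\frac6\kappa(W+9\lambda h)$.

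*Proof.* Put $V_m=q(m/M)$, so that $V_{m-1}\le v\le V_m$ on $B_m$. Define
$$\alpha_m=([\gamma_m]_\lambda-V_m)_+,\qquad\beta_m=(V_{m-1}-[\gamma_m]_\lambda)_+.$$
Note that $\alpha_0=\beta_{M+1}=0$.

Fix $u\in(0,\lambda)$. The bins with $V_m<u<\gamma_m$, if there are any, form an interval $[x,x')$ on which $v<u$. Its left endpoint is $0$ or a vertex of $\Gamma$. Hence $\Gamma(x)=\widehat C(x)$, while $\Gamma(x')\le\widehat C(x')$. The constraints on $G$ give
$$\int_x^{x'}(g-u)\ge\int_x^{x'}(\Gamma'-u)-4h.$$

Similarly, the bins with $\gamma_m<u\le V_{m-1}$ form an interval on which $v\ge u$. Its right endpoint is $1$ or a vertex of $\Gamma$. On this interval, $\int(u-g)\ge\int(u-\Gamma')-4h$.

Thus $d(u)+8h$ is at least the sum of $|\gamma_m-u|/M$ over both sets of bins. Integrating over $u$ gives
$$\frac1M\sum_{m=1}^M(\alpha_m^2+\beta_m^2)\le2W+16\lambda h.\tag{4}$$

Let $\delta'_m=[\gamma_{m+1}]_\lambda-[\gamma_{m-1}]_\lambda$. Then $\delta'_m\le\delta_m$, $\sum_m\delta'_m\le2\lambda$, and
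$$V_m-V_{m-1}\le\delta'_m+\alpha_{m-1}+\beta_{m+1}.$$
Therefore
$$\sum_I|I|\Omega_I^2\le\sum_{m=1}^M\frac{(V_m-V_{m-1})^2}{\kappa M(1+M\delta_m)}\le\frac3\kappa\Big(\sum_{m=1}^M\frac{\delta'_m}{M^2}+\frac1M\sum_{m=1}^M(\alpha_m^2+\beta_m^2)\Big).$$
The first sum in parentheses is at most $2\lambda h$, and (4) bounds the second. ∎

#### B.1.5 Proof of Theorem 3(a)

By the AM–GM inequality,
$$k\Omega_Ie_I\le\frac{e_I^2}{96|I|}+24k^2|I|\Omega_I^2.$$
Combine Lemmas 2–5 with $\kappa=288k^2$. On $\mathcal G$,
$$\int_0^\lambda[\rho_u(\widehat q)-\rho_u(q)]\,du\le(12k+6)\lambda h-W+\tfrac12(W+\Xi)+\tfrac12(W+9\lambda h).$$
The terms in $W$ cancel. Outside $\mathcal G$ the integral is at most $\lambda$, which adds at most $\lambda/N\le\lambda h$ to the expectation. This proves (3).

**Reflection.** The same bound holds for the levels $u\in(1-\lambda,1)$. To see this, replace $(S,Y)$ by $(1-S,1-Y)$ and transform
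$$f\mapsto1-f(1-x)\quad(f=c,g,q,\widehat q),\qquad H\mapsto x-C(1)+H(1-x)\quad(H=C,\widehat C,G,\Gamma).$$
This preserves (2), the convex minorant, the taut string and the rule for choosing cells and pieces. Moreover, $L_u(s,y)=L_{1-u}(1-s,1-y)$ unless $u=s$. So the argument above applies to the reflected objects.

**Regular weights.** A regular $w$ is almost everywhere a non-negative mixture of the functions $\mathbf 1_{(0,\lambda)}$ and $\mathbf 1_{(1-\lambda,1)}$. The integral of $\lambda$ under the mixing measure is $\|w\|_1$. Since the positive part is subadditive,
$$\mathbb E\big(R_w(\widehat q)-R_w(q)\big)_+\le12(k+1)h\|w\|_1.$$
Let $R_w(q)$ tend to its infimum, and use $(k+1)h=O(\Lambda^3N^{-2/5})$.

**Log-loss.** The weight $\bar w(u)=\min(1/u,N)+\min(1/(1-u),N)$ is regular, with integral $2(1+\log N)$. It is at most the Log-loss weight, and equals it on $[1/N,1-1/N]$.

Let $\widetilde q$ be the clipped map. Inside this interval, $\rho_u(\widetilde q)=\rho_u(\widehat q)$. Outside it, $\rho_u(\widetilde q)\le\min(u,1-u)$. Hence
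$$\mathcal E_{\log}(\widetilde q)\le\mathcal E_{\bar w}(\widehat q)+4/N,\tag{5}$$
which completes the proof. ∎

### B.2 Tools for the Lower Bounds

All distributions below have uniform scores and $\mathbb EY=1/2$. Given either label, each of the events $\{S<1/4\}$ and $\{S>3/4\}$ has probability at least $1/16$.

Divide $[1/4,3/4]$ into $n$ *slots* $J_1,\dots,J_n$ of width $\epsilon=1/(2n)$. Let $N_j$ be the number of thresholds placed in $J_j$. The *transcript* consists of the labels, the internal randomness and the observed bits.

**Lemma 6 (Information in a slot).** If $C=C'$ outside $J_j$ and $\|C-C'\|_\infty\le\Delta$, the corresponding transcript laws satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le70\Delta^2\,\mathbb EN_j.$$

*Proof.* The labels have the same law under both distributions. Given $Y=1$ or $Y=0$, the probability of $\{S<t\}$ is $2C(t)$ or $2(t-C(t))$, respectively. For $t\notin J_j$ the two laws agree. For $t\in J_j$ these probabilities lie in $[1/16,15/16]$ and differ by at most $2\Delta$. Now apply the chain rule and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. ∎

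We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and two further standard bounds. For any event $A$ and interval $J$,
$$\mathbb P'(A)\le2\mathbb P(A)+2\,\mathrm{KL}(\mathbb P\|\mathbb P'),\tag{6}$$
$$\mathbb E\int_J(\widehat q-c)^2+\mathbb E'\int_J(\widehat q-c')^2\ge\frac{1-\mathrm{TV}(\mathbb P,\mathbb P')}2\int_J(c-c')^2.\tag{7}$$
The first follows from $(\sqrt{\mathbb P'(A)}-\sqrt{\mathbb P(A)})^2\le\mathrm{KL}$. The second follows by integrating $a^2+b^2\ge(a-b)^2/2$ against $\min(d\mathbb P,d\mathbb P')$.

When $c$ is monotone, $\mathcal E_w(\widehat q)\ge\int(\widehat q-c)^2$. This is an equality for the Brier score, and follows from Pinsker's inequality for Log-loss.

### B.3 Proof of Theorem 1

**Construction.** Set $n=\lceil5N^{1/3}\rceil$, $\Delta=\epsilon/16$ and $p=32\sqrt\Delta$. Make each slot *active* independently with probability $p$. Let $\tau$ be a symmetric tent of height $\Delta$ on each active slot, and zero elsewhere. Define
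$$C(x)=x^2/2-\tau(x).$$
The tents have slopes $\pm1/8$. Thus $c\in[1/8,7/8]$ on $[1/4,3/4]$, and $c(x)=x$ elsewhere. All expectations below include the choice of active slots.

Up to a term independent of $q$, the risk $\rho_u(q)$ equals $\Psi_u(\{q\ge u\})$, where
$$\Psi_u(A)=\int_A(u-c)+\frac{(1-u)^2}2,\qquad\Psi_u([x,1])=\frac{(x-u)^2}2-\tau(x).$$

**The benchmark.** Let $q^*$ be the right derivative of the greatest convex minorant of $C$. Each set $\{q^*\ge u\}$ starts at a minimizer of $C(x)-ux$. So $q^*$ attains $\Psi_u^*:=\min_x\Psi_u([x,1])\le0$ at every level.

For $u\in[1/4,3/4]$ and large $N$, at least $1/p$ slot centers lie within $\sqrt\Delta$ of $u$. With probability at least $1/2$, one of these slots is active, and then $\Psi^*_u\le-\Delta/2$. Since $w\ge2$,
$$\mathbb E\int_0^1w(u)\Psi_u^*\,du\le-\Delta/4.\tag{8}$$

**The procedure.** Let $A_u=\{\widehat q\ge u\}$, taken up to null sets. Let $\nu(u)$ count the downward jumps of its indicator. For a monotone output $\nu=0$. In general, the coarea formula gives $\int\nu(u)\,du\le1/200$. There are three cases.

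- If $u\notin[1/8,7/8]$, then $\{c\ge u\}=[u,1]$ minimizes $\Psi_u$ over all sets. Hence $\Psi_u(A_u)\ge0$.
- If $\nu(u)\ge1$, then $A_u$ is a union of at most $\nu(u)+1$ intervals. Without the tents $\Psi_u$ is non-negative, and they lower it by at most $\Delta$ per interval. Hence $\Psi_u(A_u)\ge-2\Delta\nu(u)$.
- If $\nu(u)=0$, then $A_u=[\widehat x_u,1]$ and $\Psi_u(A_u)\ge-\Delta\mathbf 1_{E_u}$. Here $E_u$ is the event that $\nu(u)=0$ and $\widehat x_u$ lies in an active slot within distance $\sqrt{2\Delta}$ of $u$.

Let $H_j$ be the event that $\nu(u)=0$ and $\widehat x_u\in J_j$. Fix all slots other than $j$, and apply (6) and Lemma 6, with slot $j$ inactive under $\mathbb P$ and active under $\mathbb P'$. Averaging over the other slots gives
$$\Pr(H_j,\ j\text{ active})\le\frac p{1-p}\Big(2\Pr(H_j)+140\Delta^2\,\mathbb EN_j\Big).$$

The events $H_j$ are disjoint and $\sum_jN_j\le N$. For large $N$ we have $p\le1/2$, and the levels within $\sqrt{2\Delta}$ of a given slot have measure at most $3\sqrt\Delta$. Hence
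$$\int_0^1\Pr(E_u)\,du\le4p+840\,p\,\Delta^{5/2}N=128\sqrt\Delta+26880\,\Delta^3N.$$
Since $\Delta\le N^{-1/3}/160$, this is at most $1/100$ for large $N$.

Finally, $w\le10$ on $[1/8,7/8]$. Together with (8),
$$\mathbb E\,\mathcal E_w(\widehat q)\ge\Delta\Big(\frac14-\frac{10}{100}-\frac{20}{200}\Big)=\frac\Delta{20}.$$
Some fixed set of active slots attains this bound. ∎

### B.4 Proof of Theorem 2

Set $n=\lceil N^{1/3}\rceil$. The labels are fair coins under all our distributions, so the thresholds of a non-adaptive procedure always have the same law. Choose a slot with $\mathbb EN_j\le N/n$, and let $\theta$ be its center. Define
$$c(x)=\frac\theta2+\frac12\mathbf 1\{x\ge\theta\}.$$
Let $c'=\theta/2+1/4$ on the slot, and $c'=c$ elsewhere. Both functions are monotone, take values in $[1/8,7/8]$ and have integral $1/2$.

We have $C=C'$ outside the slot, $\|C-C'\|_\infty=\epsilon/8$ and $\int(c-c')^2=\epsilon/16$. By Lemma 6,
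$$\mathrm{TV}^2\le35(\epsilon/8)^2\cdot2\epsilon N\le1/4.$$
By (7), one of the two distributions gives expected excess risk at least $\epsilon/128$. ∎

### B.5 Proofs of Theorem 3(b) and Proposition 1(3)

For $\omega\in\{0,1\}^n$, let $c_\omega$ be constant on each slot with $\omega_j=1$, equal to the center of that slot. Elsewhere let $c_\omega(x)=x$. Each $c_\omega$ is monotone.

Flipping $\omega_j$ changes $C$ only on $J_j$, and by at most $\epsilon^2/8$. It changes $c$ by $\epsilon^3/12$ in squared $L_2$ norm. Let $\overline{\mathrm{TV}}$ be the total variation between the two transcript laws, averaged over uniform $\omega$ and $j$. If $\overline{\mathrm{TV}}\le1/2$, summing (7) over slots shows that the average excess risk is at least
$$n\cdot\frac{\epsilon^3}{48}\big(1-\overline{\mathrm{TV}}\big)\ge\frac{\epsilon^2}{192}.$$

**One query.** Lemma 6 and Jensen's inequality give $\overline{\mathrm{TV}}^2\le\epsilon^4N/n=2\epsilon^5N$. Taking $n=\lceil N^{1/5}\rceil$ proves Theorem 3(b).

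**Two queries.** Given the past and the labels, the two answers depend only on the position of $S$ relative to at most three thresholds. If none lies in $J_j$, flipping $\omega_j$ does not change their law.

Otherwise, their KL divergence is at most the $\chi^2$ divergence between the two laws of $S$ given $Y$. These laws have densities at least $1/2$ on $J_j$, so this divergence is at most $8\epsilon^3/12\le\epsilon^3$.

By the chain rule, the $n$ divergences sum to at most $3N\epsilon^3$. Hence $\overline{\mathrm{TV}}^2\le3N\epsilon^4$. Taking $n=\lceil N^{1/4}\rceil$ proves Proposition 1(3). ∎

### B.6 Proof of Proposition 1(1) and 1(2)

Suppose $a(t)=\mathbb P(S\ge t)$ and $b(t)=\mathbb P(S\ge t,Y=1)$ are estimated on $\{0,1/n,\dots,1\}$ with maximum error $\eta$. Replace $\widehat a$ by its running minimum, which does not increase the error.

Let $t(u)$ be the largest grid minimizer of $u\widehat a-\widehat b$. Since $\widehat a$ is non-increasing, $t(u)$ is non-decreasing. Define the monotone map
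$$\widehat q(s)=\mathrm{Leb}\{u\in(0,1):t(u)\le s\}.$$
For all but finitely many $u$, we have $\{\widehat q\ge u\}=\{s\ge t(u)\}$. By (1), every $q\in\mathcal M$ then satisfies $\rho_u(\widehat q)-\rho_u(q)\le4\eta+D/n$. Thus
$$\mathcal E_w(\widehat q)\le\|w\|_1(4\eta+D/n).$$
Log-loss is handled by clipping, as in (5).

**One query.** Take $n=\lceil N^{1/3}\rceil$ and divide the examples equally among the grid points. Hoeffding's inequality gives $\mathbb E\eta=O(N^{-1/3}\sqrt{\log N})$.

**Two queries.** Take $n=2^k\asymp\sqrt N$. For $0\le j\le k$, assign $\lfloor N/((k+1)2^j)\rfloor$ examples to each dyadic interval $J$ of length $2^{-j}$, and query both its endpoints.

We have $\mathbb P(S\in J)\le D2^{-j}$. By Bernstein's inequality, with probability at least $1-1/N$, all empirical estimates of $\mathbb P(S\in J)$ and $\mathbb P(S\in J,Y=1)$ have error $O(\sqrt{D/N}\log^2N)$. Each grid value of $a$ or $b$ is a sum of at most $k$ such terms. Hence $\mathbb E\eta=O(\sqrt{D/N}\log^3N)$. ∎
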